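# Hardness of approximation and a polylogarithmic ratio for the mini-max spanning forest problem

Claude

*Autonomous unpublished manuscript*

### Abstract

Yamada, Takahashi and Kataoka proved that the mini-max spanning forest problem is NP-hard. We show that, when the number $r$ of roots is part of the input, no polynomial time algorithm attains a constant ratio unless P = NP, even on planar bipartite graphs of maximum degree three with unit weights. Under the Exponential Time Hypothesis the lower bound grows to $\Omega(\log n/\log\log n)$ on such graphs with $n$ nodes. For unit weights this is best possible up to a factor $O(\log\log n)$. For arbitrary positive integer weights we give a deterministic polynomial time algorithm with ratio $O(\log n\log r)$, and we show that no fixed $r\ge 2$ admits a polynomial time approximation scheme unless P = NP.

**Keywords:** Spanning forest; Mini-max problem; Approximation algorithms; Inapproximability; Confluent flows

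## 1. Introduction

Suppose that several supply stations are to serve a region, each through a tree-shaped network of its own, and that the most expensive network should be as cheap as possible. Since two networks cannot share a junction, a route chosen for one station may cut a part of the region off from all the others. That station must then serve this part too. We study how this effect limits the accuracy of efficient algorithms.

Let $G=(V,E)$ be a connected simple undirected graph with $n$ nodes and positive integer edge weights $w(e)$, and let $U\subsetneq V$ be a set of $r\ge 2$ *roots*. A *$U$-rooted spanning forest* $F$ consists of $r$ node-disjoint trees $T_1,\dots,T_r$ that cover $V$ and contain one root each. Writing $w(T)$ for the total edge weight of a tree $T$, we define the *value* of $F$ by

$$w(F):=\max_{1\le i\le r} w(T_i).$$

The *mini-max spanning forest problem* (MMSFP) asks for such a forest of the least value $w^*$. An algorithm has *ratio* $\alpha$ if it always returns a forest of value at most $\alpha w^*$.

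Yamada, Takahashi and Kataoka [16] introduced MMSFP, proved it NP-hard for $r\ge2$ by a reduction from PARTITION, and proposed a heuristic. Exact algorithms followed [13,17]. The lower bound used in [16] shows that a rooted forest of minimum total weight has ratio $r$, and we know of no better earlier guarantee for general weights. For the variant without prescribed roots, Davari, Moura and Yaman [6] prove NP-hardness on unweighted bipartite graphs. For the same variant, Qiao et al. [14] improve the ratio $r$ by a constant factor for $r=2$ and for large fixed $r$, and exclude ratios below $1688/1687$. If the trees may overlap, a constant ratio is attainable (Even et al. [7]).

The closest earlier work is that of Chen et al. [5] on confluent flows. Their algorithm yields ratio $1+\ln r$ for MMSFP with unit weights. They also prove a logarithmic lower bound, but for directed graphs. It rests on the two disjoint paths problem, which is easy in undirected graphs. Shepherd and Vetta [15] obtain lower bounds for undirected confluent flows, using unequal capacities and a maximization objective.

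In Section 2 we strengthen the NP-hardness theorem of [16]. With $r$ part of the input, every constant ratio is NP-hard to attain, and the Exponential Time Hypothesis forces a ratio of $\Omega(\log n/\log\log n)$. Both statements hold for planar bipartite graphs of maximum degree three with unit weights. For general weights we also exclude an approximation scheme for each fixed $r\ge2$, unless P = NP. In Sections 3–5 we obtain ratio $O(\log n\log r)$ for general weights, so the lower bound cannot be raised beyond $O(\log^2 n)$.

## 2. Hardness of approximating MMSFP

We start from the following problem, which de Berg and Khosravi [3] proved NP-complete.

**PLANAR MONOTONE 3-SAT.** *We are given a formula $\varphi$ in conjunctive normal form whose clauses have at most three literals, either all positive or all negative. We are also given a crossing-free drawing of its variable–clause incidence graph. The variables are disjoint segments of a horizontal line. The positive clauses and their connections lie above the line, and the negative ones below. Is $\varphi$ satisfiable?*

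In our gadget a path selects a truth assignment and encloses the clauses that it violates. This resembles reductions for non-separating paths, such as Mao's [12]. The idea of amplifying a gap by a tree of gadgets is used for directed graphs in [5].

Let $x_1,\dots,x_\nu$ be the variables from left to right, and number the occurrences of literals $1,\dots,k$. We assume that $k\ge2$ and that every variable occurs. Fix an integer $L\ge1$ and put $M:=10kL$. A *short link* is a path of two edges, and a *long link* is a path of $M$ edges. The inner nodes of a link belong to no other link, and all edges have weight 1. The gadget $H$ is built as follows.

- Take nodes $a_i,b_i$ $(1\le i\le\nu)$ and $t$. Join $b_i$ to $a_{i+1}$ $(i<\nu)$, and $b_\nu$ to $t$, by short links.
- Join $a_i$ to $b_i$ by two chains of short links, an upper *side* for the literal $x_i$ and a lower side for $\bar x_i$. For each occurrence $j$ of its literal, in the order of the drawing, a side passes through two consecutive new nodes $o_j,o'_j$. The side of a literal that does not occur is a single short link.
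- For each clause take a *clause node*, and join it by a long link to $o_j$ for each occurrence $j$ in the clause.
- Join each $o'_j$ by a long link to a new node $g_j$.

We call $a_1$ the *inlet* and $t,g_1,\dots,g_k$ the *outlets*. There are $3\nu+2k\le5k$ short links, so they contain at most $10k$ edges.

The graph $G_L$ consists of $L$ levels of copies of $H$. Level 1 has one copy. For $i<L$, each outlet on level $i$ is identified with the inlet of its own copy on level $i+1$. The roots are the outlets on level $L$.

The drawing of $\varphi$ shows that $H$ is planar, and gluing at cut nodes preserves planarity. All links have even length, so $G_L$ is bipartite. In $H$ the inlet has degree two, the outlets have degree one, and no degree exceeds three. Hence $G_L$ has maximum degree three. There are at most $(k+1)^L$ copies, each with $O(k^2L)$ nodes. Thus, for an absolute constant $\gamma\ge1$,

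$$n\le k^{\gamma L}. \tag{1}$$

**Lemma 1.** (i) *If $\varphi$ is satisfiable, then $w^*\le5M$ in $G_L$.*

(ii) *If $\varphi$ is not satisfiable, then $w^*\ge LM$ in $G_L$.*

**Proof.** (i) Fix a satisfying assignment. We divide the nodes of $H$ into classes, one for each outlet.

The class of $t$ receives the path from $a_1$ to $t$ through the sides of the false literals. The class of $g_j$ receives $g_j$ and the inner nodes of its long link. If occurrence $j$ is true, this class also receives the short link from $o_j$ to $o'_j$, including its ends. Each clause node, with the inner nodes of its long links, joins the class of $g_j$ for one true occurrence $j$ in the clause. Only midpoints of short links remain, and each joins the class of a neighbour.

Every class induces a connected subgraph, in which we choose a spanning tree. The tree containing the inlet has no edge of a long link. Every other tree has at most $4M$ such edges.

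Do this in every copy, and direct each tree towards its outlet. Every non-root node of $G_L$ now has exactly one outgoing edge and reaches a root, so we have a rooted spanning forest. Each of its trees consists of at most one class from each level. All of these classes, except possibly the one on the earliest level, contain the inlet of their copy. The tree therefore weighs at most $4M+10kL=5M$.

(ii) Take any rooted spanning forest, and let $T$ be its tree containing the inlet on level 1. The path $P$ from this inlet to the root of $T$ crosses one copy on each level, from the inlet to an outlet. It suffices to show that $T$ contains a whole long link in each of these $L$ copies.

This is clear if $P$ uses a long link of the copy. Otherwise $P$ leaves the copy at $t$, after traversing one side of every variable. Make the literals of the traversed sides false. Some clause is violated, so all of its nodes $o_j$ lie on $P$. Its clause node is not a root. The path in the forest from that node to a root begins with a whole long link, ending at one of these nodes $o_j$. Since $o_j$ is in $T$, so is the link. ∎

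The Exponential Time Hypothesis (ETH) [9] asserts that, for some $\delta>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\delta s})$. In the next statement, a ratio depending on $n$ is required only for large $n$.

**Theorem 1.** *Consider MMSFP on planar bipartite graphs of maximum degree three with unit weights, where $r$ is part of the input.*

(i) *Unless* P = NP, *no polynomial time algorithm has a constant ratio.*

(ii) *Unless every problem in* NP *is solvable in quasi-polynomial time, no polynomial time algorithm has ratio $(\log n)^{1-\varepsilon}$, for any fixed $0<\varepsilon<1$.*

(iii) *There is a constant $\kappa>0$ such that, under ETH, no polynomial time algorithm has ratio $\kappa\log n/\log\log n$.*

**Proof.** By Lemma 1 and (1), a polynomial time algorithm whose ratio on $G_L$ is less than $L/5$ decides $\varphi$ in time $k^{O(L)}$. A sufficiently large constant $L$ gives (i).

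For (ii), take $L=\lceil(\log k)^{1/\varepsilon}\rceil$. The running time is quasi-polynomial, and

$$(\log n)^{1-\varepsilon}\le(\gamma L\log k)^{1-\varepsilon}\le\gamma L(\log k)^{-\varepsilon},$$

which is less than $L/5$ for large $k$.

For (iii), a 3-SAT formula with $s$ variables has $O(s^3)$ distinct clauses. It therefore reduces in polynomial time to a formula $\varphi$ with $k\le s^d$, for an absolute constant $d\ge1$. Take $L=\lceil\sqrt s\,\rceil$. Since $z/\log z$ increases for large $z$, (1) gives

$$\frac{\log n}{\log\log n}\le\frac{\gamma dL\log s}{\log L}\le2\gamma dL$$

for large $s$. If $\kappa<1/(10\gamma d)$, we can thus solve 3-SAT in time $2^{O(\sqrt s\log s)}$, contrary to ETH. ∎

These instances have many roots. For fixed $r$ we adapt the familiar reduction from vertex cover to the Steiner tree problem (cf. Bern and Plassmann [4]).

**Theorem 2.** *There is an $\varepsilon>0$ such that, for every fixed $r\ge2$, no polynomial time algorithm for MMSFP with general weights has ratio $1+\varepsilon$, unless* P = NP.

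**Proof.** Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant greater than 1 [1]. Take a cubic graph with $N$ vertices and $m=3N/2$ edges, and let $\tau\ge m/3$ be the size of its minimum cover. We may assume that $\tau$ is known, since we can try every value and keep the smallest cover found.

Create roots $a,b$, a node $a'$, a node for each vertex $v$, and a node for each edge $e$. Add edges with weights

$$w(a,a')=(m+\tau)N,\qquad w(a,v)=1,\qquad w(b,v)=N,\qquad w(v,e)=N\ \ (v\in e).$$

Attach $r-2$ further roots to $a$ as leaves. They are isolated in every rooted forest. Giving a minimum cover and all edge nodes to $b$, and the other non-root nodes to $a$, shows that $w^*\le(m+\tau+1)N$.

Consider a forest of value at most $(m+\tau+\delta)N$. The tree of $a$ contains $a'$, and hence at most $\delta$ edge nodes. The tree of $b$ has only edges of weight $N$ and at least $m-\delta$ edge nodes, so it has at most $\tau+2\delta$ vertex nodes. These cover all but at most $\delta$ edges of the cubic graph. We thus obtain a cover of size at most $\tau+3\delta$.

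With ratio $1+\varepsilon$ we may take $\delta=1+\varepsilon(m+\tau+1)\le1+5\varepsilon\tau$. The cover then has size at most $(1+15\varepsilon)\tau+3$. As $\tau\ge N/2$, the theorem follows for small $\varepsilon$. ∎

## 3. A procedure for shallow trees

Our algorithm covers $V$ by overlapping trees and then removes the overlaps. This section shows how to find one tree.

We are given a bound $B>0$, rational *prices* $p(v)>0$ and rational *prizes* $\pi(v)\ge0$ on the nodes. Functions on nodes extend to sets and subgraphs by summation. A *witness* is a tree $O$ of $G$ that contains a root and satisfies

$$w(O)\le B,\qquad p(O)\le1,\qquad\pi(O)\ge3. \tag{2}$$

The node-weighted Steiner tree algorithms of [2,10] lose a logarithmic factor on problems of this kind. We lose only constant factors, because we bound the price of each path in the tree rather than the price of the whole tree.

We form a graph $G'$ with node *costs* $c$. Each original node $v$ has cost $p(v)$, and each edge $e$ is subdivided by an *edge node* of cost $w(e)/B$. Delete all nodes of cost greater than 1, and then all nodes that cannot reach a root by a path of cost at most 2. Finally, attach to each remaining original node a leaf of cost 0, called a *terminal*, and move the node's prize to this leaf. A witness, with its edge nodes and terminals, becomes a connected set $O'$ in $G'$ with $c(O')\le2$ and $\pi(O')\ge3$.

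We use the dual growth of Goemans and Williamson [8], with costs on nodes. A node and a set $S$ are *adjacent* if the node lies outside $S$ and has a neighbour in $S$. Certain nodes are *tight*, initially just the terminals. The connected components of the subgraph induced by the tight nodes are the current *clusters*.

Let $\mathcal S$ be the laminar family of all sets that are clusters at some time. Each $S\in\mathcal S$ has a variable $y_S$, initially 0. The *reserve* of a cluster $C$ is $\pi(C)-\sum_{S\subseteq C}y_S$, and $C$ is *active* while its reserve is positive. We maintain

$$\sum_{S\text{ adjacent to }x}y_S\le c(x)\qquad\text{for every node }x. \tag{3}$$

**Growth procedure**

*Step 1.* If no cluster is active, stop.

*Step 2 (merge).* If (3) is an equality for a node $x$ that is not tight, make $x$ tight and go to Step 1. The new cluster consists of its *centre* $x$ and its *parts*, the clusters that were adjacent to $x$.

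*Step 3 (growth).* Raise $y_C$ equally for all active clusters $C$, until a reserve vanishes or a merge becomes possible. Go to Step 1.

Each growth step deactivates a cluster or is followed by a merge, so the number of steps is linear in the size of $G'$. Each step divides only by an integer bounded by that size, so all numbers have polynomial length.

Equality holds in (3) at every tight node. Also, if $x\in C\in\mathcal S$, then every member of $\mathcal S$ adjacent to $x$ is a proper subset of $C$, because it is contained in the cluster formed when $x$ became tight.

A set *touches* a path $Q$ if it meets $Q$ or is adjacent to a node of $Q$. A *seed* is a pair $(C,Q)$, where $C\in\mathcal S$ and $Q$ is a path in $C$, such that

$$0<c(Q)\le2,\qquad\sum_{S\subseteq C,\ S\text{ touches }Q}y_S\ge\frac13. \tag{4}$$

**Lemma 2.** *If a witness exists, then at the end of the growth procedure some original node $v$ satisfies $\sum_{S\ni v}y_S\ge1$. Any such node, taken as a one-node path, forms a seed with its final cluster.*

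**Proof.** All final reserves are zero, so $\sum_Sy_S=\pi(G')$. Among the members of $\mathcal S$ disjoint from $O'$, the maximal ones are pairwise disjoint and have nonnegative reserves. The members disjoint from $O'$ therefore contribute at most $\pi(G')-\pi(O')$ to the sum, and those meeting $O'$ contribute at least 3.

A set that meets $O'$ without containing it is adjacent to a node of $O'$. By (3), such sets contribute at most 2. The sets containing $O'$ thus contribute at least 1. The second assertion holds because $0<c(v)\le1$. ∎

The next lemma is the main step. A seed yields either the subgraph we need or a seed in a smaller cluster.

**Lemma 3.** *Given a seed $(C_0,Q)$, we can find in polynomial time either a seed $(C_1,Q_1)$ with $C_1\subsetneq C_0$, or a connected node set $J\supseteq Q$ of $G'$ such that:*

(i) *$\pi(J)\ge1/3$;*

(ii) *the edge nodes of $J$ have total cost at most $10\pi(J)$;*

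(iii) *every node of $J$ is joined within $J$ to a fixed end of $Q$ by a path of cost at most 5.*

**Proof.** Add an auxiliary node $\rho$, which belongs to no cluster, and join it to all nodes of $Q$ and all their neighbours. A set is adjacent to $\rho$ exactly when it touches $Q$.

We undo the steps of the growth procedure, starting from the last state in which $C_0$ is a cluster. Meanwhile we keep a tree $R$ rooted at $\rho$. Each vertex of $R$ is either a current cluster inside $C_0$ or a *point*, which means $\rho$ or a currently non-tight node of $C_0$. Parent and child are always adjacent. Initially $R$ consists of $\rho$ and its child $C_0$.

The tree changes only when we undo a merge that formed a cluster $C$ of $R$. Let $x$ be the centre of $C$ and $a$ its parent. No edge joins two current clusters, so $a$ and the children of $C$ are points. Call a part of $C$ *near* if it is adjacent to $a$, and *far* otherwise. We replace $C$ by the following rules.

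1. The near parts become children of $a$.
2. The point $x$ becomes a child of a near part if there is one. Otherwise $x$ is adjacent to $a$ and becomes its child. The far parts become children of $x$.
3. Each former child of $C$ keeps its subtree and becomes a child of an adjacent near part, if there is one. Otherwise it becomes a child of an adjacent vertex among $x$ and the far parts.
4. If no descendant of $x$ is an active cluster, delete $x$ and its descendants.

*Invariants.* The following statements hold throughout.

(a) Every point of $R$ other than $\rho$ has an active cluster as a descendant.

(b) If a cluster of $R$ is adjacent to a point that is its ancestor or descendant, then that point is its parent or child.

(c) Every current cluster inside $C_0$ that is adjacent to $\rho$ is a child of $\rho$ in $R$.

For (a), undoing a growth step only increases reserves. When a merge is undone, the reserve of $C$ equals the sum of the reserves of its parts, so an active $C$ has an active part. Rule 4 secures (a) for $x$. It deletes only $x$ and inactive parts, because every former child of $C$ has an active descendant.

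For (b), the point $x$ is adjacent to no current cluster outside $C$, so only the parts of $C$ need checking. By (b) for $C$, the relevant points are $a$, $x$ and the former children of $C$. The point $a$ is the parent of every part adjacent to it. If $x$ is an ancestor or descendant of a part, it is that part's parent or child. Finally, suppose that a former child of $C$ lies below a part without being its child. Then the part is near and the former child lies below $x$, so by Rule 3 they are not adjacent.

For (c), if a part is adjacent to $\rho$, then so is the cluster containing it. Hence $a=\rho$ and Rule 1 applies.

When all steps have been undone, the clusters are single terminals, and $R-\rho$ is a forest in $G'$. Let $J$ consist of its nodes and those of $Q$. Then $J$ is connected in $G'$.

*Prize.* Let $D$ be the total amount by which the variables $y_S$ were lowered while $S$ was a vertex of $R$. By (c) and (4), $D\ge1/3$. The sum of the reserves in $R$ starts nonnegative, is unchanged when a merge is undone, and rises by $D$ in all. Its final value is at most $\pi(J)$. Hence $\pi(J)\ge D\ge1/3$, which proves (i).

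*Edge nodes.* Consider a growth step of amount $\eta$, and let $A$ be the number of active clusters in $R$ once this step is undone. Let $e$ be an edge node that is a point of $R$ and is adjacent to an active cluster.

By (a), $e$ has a child. If its parent is not $\rho$, then the parent and the child account for both neighbours of $e$ in $G'$. Consequently $e$ is of one of two kinds:

- the parent of an active cluster;
- a child of an active cluster or of $\rho$.

At most $A$ nodes are of the first kind. To a node $e$ of the second kind, assign an active descendant with no active cluster strictly between it and $e$. Going up from this descendant, the first vertex that is an active cluster or $\rho$ is the parent of $e$, and it is entered from $e$. The assignment is thus injective, and at most $A$ nodes are of the second kind.

The step contributes at most $2\eta$ to the left side of (3) at each of these nodes, and hence at most $4A\eta$ in all. It contributes $A\eta$ to $D$. An edge node of the final tree is a point of $R$ during every step that contributes to its cost. The edge nodes of $J$ therefore cost at most $4D+c(Q)\le10\pi(J)$, which proves (ii).

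*Paths.* Let $P$ be a downward path in the final tree, starting at a child of $\rho$. We claim that every $S\in\mathcal S$ is adjacent to at most three nodes of $P$.

We may assume that $S\subsetneq C_0$. Let $C$ be the smallest member of $\mathcal S$ that properly contains $S$ and meets $P$, and let $S'$ be the part of $C$ containing $S$. Either $S'=S$ or $S'$ is disjoint from $P$. In both cases, a node of $P$ adjacent to $S$ is adjacent to $S'$. Such a node is the centre of $C$ or is adjacent to $C$.

Consider $R$ just before the merge forming $C$ is undone. Rules 1–4 alter a path from $\rho$ only by replacing a cluster with a path inside it. Contracting the current clusters therefore turns $P$ into a downward path of this tree that contains $C$. The nodes of $P$ adjacent to $C$ are points on that path, and by (b) there are at most two. This proves the claim.

Since (3) is an equality on $P$ at the end of the growth procedure, every subpath $Q_1$ of $P$ satisfies

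$$c(Q_1)\le3\sum_{S\text{ adjacent to a node of }Q_1}y_S, \tag{5}$$

where $y$ has its final values.

If every such path $P$ has cost at most 3, then (iii) holds and we return $J$. Otherwise take $P$ with $c(P)>3$, and remove the centre of $C_0$ if it lies on $P$. At most two subpaths remain, each within a part of $C_0$. Since node costs are at most 1, one of them has cost greater than 1. Let $C_1$ be the part containing it, and let $Q_1$ be its shortest initial segment of cost at least 1. Then $c(Q_1)\le2$, and all sets in (5) lie in $C_1$. Hence $(C_1,Q_1)$ is a seed. ∎

**Lemma 4.** *There is a polynomial time procedure that either reports failure or returns a tree $T$ of $G$ and a root $u$ in $T$ such that $w(T)\le4B$, $\pi(T)\ge1/13$, and every path of $T$ ending at $u$ has price at most 12. It does not fail if a witness exists.*

**Proof.** Run the growth procedure, and report failure if there is no node as in Lemma 2. Otherwise apply Lemma 3 repeatedly. The cluster shrinks each time, so we reach a set $J$ in polynomial time.

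Take a tree of least-cost paths in $J$ from the fixed end of $Q$. Remove its terminals and the edge nodes that are leaves. This gives a tree $K$ of $G$ with $\pi(K)\ge1/3$ and $w(K)\le10B\pi(K)$, in which every path has price at most 10.

A walk around $K$ has weight $2w(K)$. Its nodes can be covered by at most $1+w(K)/B\le13\pi(K)$ subwalks of weight at most $2B$ each. One of these spans a subtree of $K$ with prize at least $1/13$.

By the construction of $G'$, a node of this subtree is joined to a root $u$ by a path of weight at most $2B$ and price at most 2. In the union of the subtree and this path, let $T$ be a spanning tree of least-price paths from $u$. ∎

## 4. An approximation algorithm

To remove overlaps we use the following result.

**Confluent flow theorem** (Chen et al. [5]). *Let a directed graph have $r$ sinks and nonnegative node demands. Suppose that a given flow, which may split, carries all demands to the sinks and sends at most $\Lambda$ through each node, counting the node's own demand. Then one can find in polynomial time node-disjoint trees, one directed towards each sink, that contain all nodes of positive demand and each have total demand at most $(1+\ln r)\Lambda$.*

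For unit weights, direct every edge both ways, omit the arcs leaving roots, and give each non-root node demand 1. An optimal forest defines a flow with $\Lambda\le w^*$, and a flow minimizing $\Lambda$ can be found by linear programming. This gives the ratio $1+\ln r$ quoted in Section 1.

With general weights, the contribution of a node depends on which edge joins it to its parent. We therefore first select a family of trees, and charge each node for its parent edges in all of them. Covering by trees with little overlap was used by Krishnaswamy et al. [11] in node-capacitated network design. We control the overlap by the usual multiplicative updates for packing and covering (see Young [18]).

For a tree $T$ and root $u$ returned by Lemma 4, let $w_T(x)$ be the weight of the first edge on the path of $T$ from $x\ne u$ to $u$. Define

$$f_T(v):=\sum\{\,w_T(x): x\in T,\ x\neq u,\ v\text{ lies on the path of }T\text{ from }x\text{ to }u\,\}.$$

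Then $0\le f_T(v)\le4B$ for all $v\in V$.

**Approximation algorithm for a trial value $B$**

*Step 1.* Let $Z\leftarrow V\setminus U$, and let $q(v)\leftarrow1$ for all $v\in V$.

*Step 2.* If $Z=\emptyset$, go to Step 4. Otherwise, for $j=1,\dots,|Z|$, call the procedure of Lemma 4 with

$$p(v)=\frac{|Z|\,q(v)}{j\,q(V)},\qquad\pi(v)=\begin{cases}3/j,&v\in Z,\\0,&v\notin Z,\end{cases}$$

until it returns a tree $T$. If every call fails, reject $B$ and stop.

*Step 3.* Store $T$ and remove its nodes from $Z$. For all $v$, let $q(v)\leftarrow q(v)\bigl(1+f_T(v)/(4B)\bigr)$. Go to Step 2.

*Step 4.* Form a directed graph on $V$ with sinks $U$ and demands initially zero. For each stored tree $T$ and each $x\in T\setminus U$, include the arc from $x$ to its parent in $T$, and add $w_T(x)$ to the demand of $x$. Send this amount along $T$ to the first root reached. Apply the confluent flow theorem and return the resulting trees.

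## 5. Evaluation of the ratio

**Lemma 5.** (i) *If $B\ge w^*$, the algorithm does not reject $B$.*

(ii) *If it does not reject $B$, it returns a $U$-rooted spanning forest of value $O(B\log n\log r)$.*

**Proof.** (i) The trees of an optimal forest partition $V$. In each execution of Step 2, one of them, say $O$, therefore has $j:=|O\cap Z|\ge1$ and $q(O)/j\le q(V)/|Z|$. For this $j$ the tree $O$ satisfies (2), so the call cannot fail.

(ii) Consider one iteration, with $Z$ and $q$ as they are at its start. From $\pi(T)\ge1/13$ we get $|T\cap Z|\ge j/39$. In particular, $Z$ shrinks. Every path of $T$ ending at $u$ has $q$-sum at most $12jq(V)/|Z|$. Exchanging the order of summation gives

$$\sum_vq(v)f_T(v)\le4B\cdot\frac{12j\,q(V)}{|Z|}.$$

Step 3 thus multiplies $q(V)$ by at most

$$1+\frac{12j}{|Z|}\le\exp\Bigl(468\,\frac{|T\cap Z|}{|Z|}\Bigr).$$

Over all iterations, the fractions $|T\cap Z|/|Z|$ sum to at most $\sum_{i=1}^n1/i\le1+\ln n$. At the end, therefore, $\ln q(V)\le\ln n+468(1+\ln n)$. Since $1+z\ge2^z$ for $0\le z\le1$, every node $v$ satisfies

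$$\sum_Tf_T(v)\le4B\log_2q(v)=O(B\log n). \tag{6}$$

The flow through $v$ in Step 4 is at most the left side of (6). Each returned tree thus has total demand $O(B\log n\log r)$. Every non-root node lies in a stored tree and so has positive demand. Hence the returned trees form a $U$-rooted spanning forest. The weight of any arc leaving $x$ is one of the terms in the demand of $x$, so the weight of each returned tree is at most its total demand. ∎

**Theorem 3.** *MMSFP with arbitrary positive integer weights and $r\ge2$ roots has a deterministic polynomial time algorithm with ratio $O(\log n\log r)$.*

**Proof.** For each $B$ there are at most $n$ iterations, with at most $n$ calls in each. Every $q(v)$ is a product of at most $n$ rationals of polynomial length. One trial therefore takes polynomial time.

The value $W:=\sum_{e\in E}w(e)$ is not rejected. By bisection, $O(\log W)$ further trials find an integer $B\ge1$ that is not rejected and such that either $B=1$ or $B-1$ is rejected. Lemma 5(i) gives $B\le w^*$, and Lemma 5(ii) completes the proof. ∎

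## 6. Concluding remarks

We have strengthened the NP-hardness of MMSFP to a nearly logarithmic bound on its approximability, and complemented this with a polylogarithmic ratio. Under ETH, with $r$ part of the input, the best polynomial time ratio for unit weights lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, both on planar and on general graphs. For arbitrary weights it lies between the same lower bound and $O(\log^2n)$. We have not closed either gap.

The constants in Theorem 3 are large, and for small $r$ the elementary ratio $r$ is better. It remains open whether ratio $O(\log r)$ is attainable for arbitrary weights, and what the best ratio is for two roots.
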